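# VARIABLE KERNEL ESTIMATES: HOW MANY BANDWIDTHS CAN BE TUNED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a kernel density estimate on the real line whose bandwidth is a step function of the location with $k$ pieces. The kernel is a symmetric density on $[-1,1]$, Lipschitz on that interval and positive at the origin. We ask for which $k$ a sample of size $n$ can select the step function so that, for all densities, the expected L1 error is within a constant factor of that of the best step function with $k$ pieces. We show that the threshold is $k=(1+o(1))\log_2\log n$. For the uniform kernel and large $n$, we locate it to within ten pieces, and we show that the best factor is of order $\sqrt{k\log n}$ when $2\log_2\log n\le k\le n^{1/20}$. The key is a distribution-free bound: the smallest expected error that $k\ge2$ pieces can give, for any density, is of order $n^{-q/(2q+1)}$ with $q=3\cdot2^{k-2}-1$, uniformly in $n$ and $k$.

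KEYWORDS AND PHRASES. Density estimation, variable kernel estimate, bandwidth selection, universal lower bounds, maximum principle.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent real random variables with a common unknown density $f$. A kernel $K$ and a bandwidth function $h:\mathbb R\to(0,\infty)$ define the variable kernel estimate

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{h(x)}(x-X_i),\qquad K_t(z)=\frac1tK\left(\frac zt\right).$$

We write $\|\cdot\|$ for the L1 norm and $R_n(f,h)=\mathbf E\|f_{n,h}-f\|$ for the expected error.

The two extreme cases are understood. The data can compete with the best constant $h$, up to a constant factor, for every density (Devroye and Lugosi, 1996, 1997). They cannot compete with the best unrestricted $h$: Devroye and Lugosi (2000) proved that every rule loses a factor of order at least $n^{1/10}$ on some monotone convex density.

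Between the extremes lie the classes $\mathcal H_k$ of positive functions that are constant on each of at most $k$ intervals partitioning the line. Both the intervals and the values are free. Put

$$R_{n,k}(f)=\inf_{h\in\mathcal H_k}R_n(f,h),\qquad \Pi(n,k)=\inf_H\sup_f\frac{\mathbf E\|f_{n,H}-f\|}{R_{n,k}(f)},$$

where $H$ ranges over data-based choices of a member of $\mathcal H_k$, and $f$ over all densities. We call $\Pi(n,k)$ the price of tuning. Devroye, Lugosi and Udina (1998) gave a rule whose error is at most a constant times $R_{n,k}(f)+\sqrt{k\log n/n}$. Devroye and Lugosi (2000) set this against the failure of tuning at $k=n$, without determining where the failure begins. A comparison of the remainder with the familiar error $n^{-2/5}$ suggests that $k$ could be almost $n^{1/5}$.

The true limit is much smaller. For symmetric nonnegative kernels on $[-1,1]$ that are Lipschitz there and positive at the origin, and for every fixed $\epsilon>0$, we prove that

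$$\Pi(n,k)=O(1)\ \text{ if }k\le(1-\epsilon)\log_2\log n,\qquad \Pi(n,k)\to\infty\ \text{ if }k\ge(1+\epsilon)\log_2\log n .$$

For the uniform kernel, the change takes place within ten pieces. For that kernel, the remainder $\sqrt{k\log n/n}$ is also optimal, logarithm included, when $2\log_2\log n\le k\le n^{1/20}$.

The threshold comes from a second question: how good can an estimate with $k$ bandwidths be? With one bandwidth and a nonnegative kernel, no density has an error of smaller order than $n^{-2/5}$ (Devroye and Penrod, 1984). We find the order of $\inf_fR_{n,k}(f)$ for every $k$. For $k=2,3,4,5,\ldots$ it is

$$n^{-2/5},\quad n^{-5/11},\quad n^{-11/23},\quad n^{-23/47},\quad\ldots$$

Each new piece roughly halves the gap between the exponent and $1/2$. Thus about $\log_2\log n$ pieces are needed to reach $1/\sqrt n$. Further pieces can then store information about $f$ that the sample does not reveal.

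Variable kernel estimates are surveyed by Terrell and Scott (1992). Bandwidths that cancel the bias at a point were studied by Hazelton (1998) and Sain and Scott (2002). The plan of combining them with a minimax bound is due to Devroye and Lugosi (2000). We follow it, but fix $h$ first and solve for $f$. The local selection rule of Goldenshluger and Lepski (2014) competes with a majorant of the error, a different benchmark from ours. Our doubly exponential grid has a counterpart in batched bandit problems (Perchet, Rigollet, Chassang and Snowberg, 2016). The main new tool is Lemma 4, a quantitative maximum principle for random walks with finitely many step sizes.

## 2. The main results.

Throughout, $K$ is a symmetric probability density that vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and has $K(0)>0$. Jumps at $\pm1$ are allowed, so the uniform, triangular and Epanechnikov kernels qualify. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Logarithms without a subscript are natural. For $k\ge2$, define

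$$q_k=3\cdot2^{k-2}-1,\qquad \rho(n,k)=n^{-q_k/(2q_k+1)},\qquad \kappa_n=\log_2\frac{\log n}{\log\log n}.$$

THEOREM 1. *Let $n\ge16$ and $2\le k\le n$.*

A. *If $k\le\kappa_n-1$, then $\Pi(n,k)\le C$.*

B. *If $k\ge\log_2\log n+4$, then*
$$c\sqrt{k-\log_2\log n}\le\Pi(n,k)\le C\sqrt{k\log n}.$$

THEOREM 2. *For all $n\ge1$ and $k\ge2$,*
$$c\,\rho(n,k)\le\inf_fR_{n,k}(f)\le C\rho(n,k),$$
*where the infimum is over all densities.*

THEOREM 3. *Let $K$ be the uniform density on $[-1,1]$, and let $n$ be large enough.*

A. *If $k\ge\kappa_n+9$, then $\Pi(n,k)\ge c(\log n)^{1/4}$.*

B. *If $2\log_2\log n\le k\le n^{1/20}$, then for every density estimate $f_n$ there is a density $f$ with*
$$R_{n,k}(f)\le\frac C{\sqrt n}\qquad\text{and}\qquad\mathbf E\|f_n-f\|\ge c\sqrt{\frac{k\log n}n}.$$
*In this range, $c\sqrt{k\log n}\le\Pi(n,k)\le C\sqrt{k\log n}$.*

All lower bounds on $\Pi$ remain true if $f_{n,H}$ is replaced by an arbitrary density estimate.

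Theorem 2 is proved in Sections 3 and 4. The upper bounds in Theorem 1 follow from it and the inequality of Devroye, Lugosi and Udina. We need that inequality for our kernels and for the full sample, so we include a proof. It uses their method, which goes back to Yatracos (1985).

LEMMA 1. *For $n\ge3$ and $k\le n$, there is a data-based $H\in\mathcal H_k$ such that, for all $f$,*
$$\mathbf E\|f_{n,H}-f\|\le CR_{n,k}(f)+C\sqrt{\frac{k\log n}n}.$$

PROOF. Choose a nonnegative step function $\tilde K$ with $n$ steps and $\|K-\tilde K\|\le C/n$. Let $m=\lceil n/2\rceil$, and let $g_h$ be the estimate based on $\tilde K$ and $X_1,\ldots,X_m$. Then $\|g_h-f_{m,h}\|\le Ck/n$ for $h\in\mathcal H_k$. For a finite signed measure or integrable function $\nu$, put
$$\|\nu\|_*=\sup_{h,h'\in\mathcal H_k}\left|\int\operatorname{sign}(g_h-g_{h'})\,d\nu\right| .$$
This is at most $\|\nu\|$, with equality when $\nu=g_h-g_{h'}$. Let $\mu'$ be the empirical measure of the remaining observations, and let $g$ minimize $\|g_h-\mu'\|_*$ to within $1/n$. For every $h$, the triangle inequality gives
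$$\|g-f\|\le3\|g_h-f\|+2\|\mu'-f\|_*+1/n .$$

Fix $X_1,\ldots,X_m$ and points $y_1,\ldots,y_n$. As a constant bandwidth $t$ varies, the vector $(t\,g_t(y_i))_{i\le n}$ takes at most $Cn^3$ values. Given two such vectors $v,v'$, the sets $\{i:v_i/t>v_i'/t'\}$ are nested. Pairs of constant bandwidths therefore cut out at most $Cn^7$ subsets of the points. A pair $h,h'$ is constant on each of at most $2k$ intervals, so the sets $\{g_h>g_{h'}\}$ cut out at most $(Cn^8)^{2k}$ subsets. The Vapnik-Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3) yields
$$\mathbf E\|\mu'-f\|_*\le C\sqrt{k\log n/n}.$$

The mean absolute value of a sum of independent centered variables does not decrease when terms are added. Separating bias and variation thus gives $R_m(f,h)\le5R_n(f,h)$. Hence $g$ satisfies the asserted bound. Now let $H$ minimize $\|f_{n,h}-g\|$ to within $1/n$. Then, for every $h\in\mathcal H_k$,
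$$\|f_{n,H}-f\|\le\|f_{n,h}-f\|+2\|g-f\|+1/n.$$
By L1 continuity, we may restrict throughout to rational breakpoints and values, which makes all choices measurable. □

Lemma 1 and Theorem 2 give
$$\Pi(n,k)\le C+C\sqrt{\frac{k\log n}{n^{1/(2q_k+1)}}}.$$
This contains the upper bound of Theorem 1B. If $k\le\kappa_n-1$, then $2q_k+1\le\frac34\log n/\log\log n$, so that $n^{1/(2q_k+1)}\ge(\log n)^{4/3}$. Since $k\le\log_2\log n$, Theorem 1A follows. The lower bound of Theorem 1B is proved in Section 5, and Theorem 3 in Section 6.

## 3. A lower bound for all densities.

Let $\mu$ be the measure with density $f$. For a given bandwidth function, write
$$Pw(x)=(K_{h(x)}*w)(x),$$
so that $\mathbf Ef_{n,h}=Pf$. The interval $[x-h(x),x+h(x)]$ is called the window of $x$. Fix $\beta\in(0,1)$ such that $K\ge K(0)/2$ on $[-\beta,\beta]$, and put
$$u(x)=\mu([x-\beta h(x),x+\beta h(x)]),\qquad\psi(a)=\min\left(a,\sqrt{a/n}\right).$$
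The function $\psi$ is increasing and subadditive on $[0,\infty)$.

Our first lemma records three consequences of a small error. For constant bandwidths, a bound like the second is due to Devroye (1989).

LEMMA 2. *Let $h$ be any measurable bandwidth function, and let $r=R_n(f,h)$. Then*
$$\|Pf-f\|\le r,\qquad r\ge\frac c{\sqrt n},\qquad\int\frac{\psi(u(x))}{h(x)}\,dx\le Cr .$$

PROOF. The first claim is Jensen's inequality. It implies $\mathbf E\|f_{n,h}-Pf\|\le2r$. With $Y_i(x)=K_{h(x)}(x-X_i)$, symmetrization and Khinchine's inequality give
$$\frac1n\int\mathbf E\Big(\sum_{i=1}^n(Y_i-Pf)^2\Big)^{1/2}\le Cr. \tag{1}$$
By the Cauchy-Schwarz inequality, $\mathbf E\|Y_1-Pf\|\le Cr\sqrt n$, and hence $R_1(f,h)\le Cr\sqrt n$. For the second claim, it is enough to prove that $R_1(f,h)>\epsilon^2$, where $\epsilon=1/64$.

Suppose not. The set
$$\Gamma=\{x:f(x)>0,\ \mathbf E|Y_1(x)-f(x)|\le\epsilon f(x)\}$$
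then has $\mu(\Gamma)\ge1-\epsilon$. For $x\in\Gamma$, put $w_x(y)=\min(1,K_{h(x)}(x-y)/f(x))$. This function is symmetric about $x$, has integral at most $1/f(x)$, and satisfies $\int(1-w_x)f\le\epsilon$. Therefore, for every Borel set $A$,
$$\int_{A\cap\Gamma}w_xf\ge\mu(A)-2\epsilon. \tag{2}$$
Also, $1-\epsilon\le\int_{\{f>a\}}f+a/f(x)$ for all $a>0$, so $\lambda=\sup_\Gamma f$ is finite.

Let $F$ be the distribution function of $f$. Taking $A=(-\infty,x]$ in (2) gives $F(x)-2\epsilon\le\lambda/(2f(x))$. Thus $f\le3\lambda/4$ on $\Gamma\cap\{F\ge3/4\}$. In other words, $\lambda\ge f+\frac13f1_{\{F\ge3/4\}}$ on $\Gamma$. Two more applications of (2) show that, for every $x\in\Gamma$,
$$\frac\lambda{f(x)}\ge\lambda\int w_x\ge1-2\epsilon+\frac13\Big(\frac14-2\epsilon\Big)=\frac{25}{24}.$$
This contradicts the definition of $\lambda$.

Finally, (1), the triangle inequality and the first two claims give
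$$\frac1n\int\mathbf E\Big(\sum_iY_i^2\Big)^{1/2}\le Cr+\frac{1+r}{\sqrt n}\le Cr .$$
We have $\sum_iY_i(x)^2\ge cZ/h(x)^2$, where $Z$ is binomial $(n,u(x))$. By Hölder's inequality,
$$\mathbf E\sqrt Z\ge(\mathbf EZ)^{3/2}(\mathbf EZ^2)^{-1/2}\ge cn\,\psi(u(x)).$$
This proves the third claim. □

Next we show that a piece which is many bandwidths long carries little mass. The associated kernel $L$ in the proof is the device of Bretagnolle and Huber (1979).

LEMMA 3. *Suppose that $h\equiv t$ on an interval $I$, possibly unbounded. Put $r=R_n(f,h)$ and $D=nr^2$. For every real $N$ with $0<N\le|I|/t$,*
$$\mu(I)\le C\left(rN^2+\frac DN\right).$$

PROOF. Since $D\ge c$, we may assume that $N\ge8$. Rescale so that $t=1$. The function $L(z)=\int(y-|z|)_+K(y)\,dy$ takes values in $[0,1]$ and vanishes outside $[-1,1]$. Its second distributional derivative is $K$ minus the unit mass at zero. Hence $v=L*f$ satisfies $v''=K*f-f$, and
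$$\int_I|v''|\le r,\qquad\int_Iv\ge\mu(I)\int_0^1L .$$

Partition $I$ into intervals $J$ with lengths in $[N,2N]$. Let $r_J=\int_J|v''|$, and let $b_J$ be the minimum of $v$ on the middle half of $J$. On $J$, the function $v$ is within $Nr_J$ of its chord. The chord is nonnegative, so on the middle half it is at least half its mean over $J$. That mean is therefore at most $2(b_J+Nr_J)$, and
$$\int_Jv\le4Nb_J+6N^2r_J. \tag{3}$$

For $x$ in a middle half, $v(x)\le\sum_{|i|\le1/\beta}u(x+i\beta)$, and all the points $x+i\beta$ lie in $I$. Subadditivity and Lemma 2 give $N\sum_J\psi(b_J)\le Cr$. As $b\le\psi(b)+n\psi(b)^2$ for $b\ge0$, we obtain
$$N\sum_Jb_J\le Cr+Cnr^2/N.$$
Summing (3) over $J$ completes the proof. □

Lemma 3 says nothing about short pieces. There, the bias can be cancelled by mass lying in other pieces. To control this, we view $P$ as the transition operator of a random walk.

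Let $U$ be a bounded set on which $h$ is bounded away from zero. Put
$$Qw=1_U\,Pw,\qquad G=\sum_{i\ge0}Q^i .$$
From any point of $U$, the walk moves a fixed distance to the right with probability bounded away from zero. Hence $Q^iw\to0$ uniformly for bounded $w$.

We use two elementary facts. First, if $a,a',w$ are bounded and nonnegative, and $a,a'$ vanish off $U$, then
$$a\le w-Pw+a'\ \text{ on }U\quad\Longrightarrow\quad Ga\le w+Ga'. \tag{4}$$
Indeed, $a\le w-Qw+a'$ holds everywhere, and the sum of the $Q^i(w-Qw)$ telescopes. Second, let $\sigma^2=\int z^2K(z)\,dz$. If $w'$ is Lipschitz and $w''\le\lambda$ on the window of $x$, for some real $\lambda$, then
$$w(x)-Pw(x)\ge-\lambda\sigma^2h(x)^2/2. \tag{5}$$

LEMMA 4. *Let $U$ be the union of $m\ge1$ disjoint bounded intervals $I_j$. Suppose that $h\equiv h_j$ on $I_j$, and put $N_j=1+|I_j|/h_j$. For every density $f$,*
$$1\le C^m\Big(\prod_{j=1}^mN_j\Big)\left(\mu(U^c)+\max_jN_j\int_U|Pf-f|\right).$$

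PROOF. Put $g=Qf$ and $\nu=f1_{U^c}+|Pf-f|1_U$. Then $g$ is bounded and $f\le g+\nu$, so that $g\le Qg+Q\nu$. Iteration gives
$$g\le GQ\nu=\int\nu(y)\,Ge_y\,dy,\qquad e_y(x)=1_U(x)K_{h(x)}(x-y).$$
We will show that
$$\int Ge_y\le C^m\prod_jN_j\quad\text{if $y$ is not interior to any $I_j$.} \tag{6}$$
If $y$ is interior to some $I_j$, we split that interval at $y$ and obtain (6) with an extra factor $C\max_jN_j$. The lemma then follows from $1\le\int g+\int\nu$.

Take $y=0$. For $s>0$, define
$$a_s(x)=\frac{h(x)^2}{(h(x)\vee s)^3}\,1_{\{x\in U,\ |x|\le4(h(x)\vee s)\}},\qquad V(s)=1+\int Ga_s .$$
Call a positive number critical if it is one of the $h_j$ or the absolute value of an endpoint of some $I_j$. There are at most $3m$ critical numbers. For the smallest one, $s$, we have $e_0\le Ca_s$. For the largest one, $S$, the function $w(z)=S^{-3}(4S^2-z^2)_+$ satisfies $w-Pw=\sigma^2a_S$ on $U$. Hence $V(S)\le C$ by (4).

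Now let $t<T$ be consecutive critical numbers. Each $x\in U$ is either *fine*, with $h(x)\le t$, or *coarse*, with $h(x)\ge T$. Each of the intervals $(t,T)$ and $(-T,-t)$ lies in a single $I_j$ or misses $U$. Let $\alpha\in\{0,1,2\}$ be the number of these two intervals that consist of fine points, and put $\Lambda=(T/t)^\alpha$. We claim that
$$V(t)\le C\Lambda V(T). \tag{7}$$

It suffices to find a bounded $w\ge0$, supported in $[-2T,2T]$, with $\int w\le C\Lambda$, that is smooth on the window of every fine point and satisfies there
$$w''(z)\le-ct^{-3}1_{\{|z|\le5t\}}+C\Lambda T^{-3}. \tag{8}$$
To see this, we check that
$$ca_t\le w-Pw+C\Lambda a_T\quad\text{on }U. \tag{9}$$
At a fine point with $|x|\le4T$, (9) follows from (5) and (8). At a fine point with $|x|>4T$, all terms vanish. At a coarse point, $a_t=a_T$ and $Pw\le\|K\|_\infty a_T\int w$, because the window meets $[-2T,2T]$ only if $|x|\le3h(x)$. Thus (9) holds, and (4) gives (7).

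To construct $w$, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$.

*Case 1: $\alpha=2$ or $T<10t$.* Here $(T/t)^2\le C\Lambda$. Take
$$w(z)=t^{-2}\left(3T-\sqrt{z^2+t^2}\right)\chi(z/T).$$
Its integral is at most $C(T/t)^2$. We have $w''=-(z^2+t^2)^{-3/2}$ on $[-T,T]$, and $w''\le C/(t^2T)$ elsewhere. This gives (8), since for $T<5t$ the first term on the right of (8) can be absorbed in the second.

*Case 2: $\alpha=1$ and $T\ge10t$.* By reflection, assume that $(t,T)$ is the fine side. The window of a fine point then lies in $[-2t,\infty)$ or in $(-\infty,-9t]$. Take
$$w(z)=\left(\frac1t-\frac1{z+3t}\right)\chi(z/T)\quad\text{for }z\ge-2t,$$
and $w=0$ otherwise. Its integral is at most $CT/t$. We have $w''=-2(z+3t)^{-3}$ on $[-2t,T]$, and $w''\le C/(tT^2)$ on $[T,\infty)$. Again (8) holds.

*Case 3: $\alpha=0$ and $T\ge10t$.* The window of a fine point lies in $[-2t,2t]$ or in $\{|z|\ge9t\}$. Take $w(z)=t^{-3}(4t^2-z^2)_+$.

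This proves (7). Multiply these inequalities over all pairs of consecutive critical numbers. Each $I_j$ lies on one side of the origin, say with endpoints at distances $d_1\le d_2$. It contributes to $\alpha$ only when $\max(d_1,h_j)\le t<T\le d_2$. The product of $T/t$ over those pairs is at most
$$\max\left(1,\frac{d_2}{\max(d_1,h_j)}\right)\le1+\frac{d_2-d_1}{h_j}=N_j .$$
This gives (6). □

PROOF OF THE LOWER BOUND IN THEOREM 2. Fix $f$ and $h\in\mathcal H_k$. After subdividing, and ignoring single points, we may assume that there are two unbounded pieces and $k-2$ bounded ones. Put
$$r=R_n(f,h),\qquad D=nr^2,\qquad N_*=(D/r)^{1/3},\qquad M_*=(rD^2)^{1/3}.$$
Then $M_*=rN_*^2=D/N_*$, and $D,N_*\ge c$ by Lemma 2.

Call a piece long if its length is at least $N_*$ times its bandwidth. By Lemma 3, a long piece has mass at most $C_1M_*$, for a constant $C_1$. For any other piece $I_j$, with mass $M_j$, Lemma 3 with $N=|I_j|/h_j$ and the definition of a long piece give
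$$N_j\le CD/M_j,\qquad rN_j\le CM_*. \tag{10}$$

Number the bounded pieces so that $M_1\ge\cdots\ge M_{k-2}$, and put $S_m=1-M_1-\cdots-M_m$. The unbounded pieces are long, so $S_{k-2}\le2C_1M_*$. Let $B=C_2D$, where $C_2\ge1$ is a large constant, chosen in particular so that $B\ge4$. Define
$$s_m=2^mB^{1-2^m}.$$
Then $s_0=S_0=1$ and $s_m\le s_{m-1}/2$. We claim that
$$s_{k-2}\le2C_1M_*. \tag{11}$$

If not, there is a least $m$ with $S_m<s_m$, and $1\le m\le k-2$. For $j\le m$,
$$2^{m-j}M_j\ge(m-j+1)M_j\ge S_{j-1}-S_m\ge s_{j-1}/2 .$$
Multiplying these inequalities gives
$$\prod_{j\le m}M_j\ge2^{-m}B^{m+1-2^m}.$$
Also $M_m\ge s_{m-1}/2\ge s_m>2C_1M_*$, so none of the first $m$ pieces is long. Apply Lemma 4 to them. By (10), its last factor is at most $S_m+CM_*\le Cs_m$. Therefore
$$1\le(CD)^mB^{2^m-1-m}s_m=(2C/C_2)^m,$$
where $C$ does not depend on $C_2$. This is false when $C_2$ is large, and (11) follows.

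Cubing (11) gives $B^{3-3\cdot2^{k-2}}\le CrD^2$. Thus $1\le Cr(C_2nr^2)^{q_k}$. Taking the root of order $2q_k+1$ yields $r\ge c\rho(n,k)$, with $c$ independent of $k$. □

## 4. Densities that attain the bound.

We use two simple observations here and later. If $f\le C$ on the window of $x$, then $\operatorname{Var}f_{n,h}(x)\le C/(nh(x))$. If $f=0$ on a piece, its contribution to the expected error is at most $\|K_t*f-f\|$, where $t$ is its bandwidth. We make this smaller than $1/n$ by taking $t$ small, and call such a piece *empty*.

LEMMA 5.

A. *For $n\ge1$ and $k\ge2$, there is a density $f_0\le C$ on $(0,1]$ with the following property. If a density $f$ equals $pf_0$ on $(-\infty,2)$ for some $p\in(0,1]$, then some bandwidth function with $k-1$ pieces on $(-\infty,1]$ satisfies*
$$\mathbf E\int_{-\infty}^1|f_{n,h}-f|\le C\rho(n,k).$$

B. *There is a single density $f_*\le2$ on $(0,1]$ that has this property for every $n\ge3$, with $k=\lfloor\log_2\log n\rfloor+2$ and with the bound $C/\sqrt n$.*

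PROOF. Let $m=k-2$ and $U=(0,1]$. For a number $A\ge1$, put
$$\delta_j=4^{-j}A^{1-2^j},\qquad\delta=\delta_m,\qquad\eta=\delta_{m+1}/2\le\delta/8 .$$
Let $h=\delta_{j+1}/2$ on $(\delta_{j+1},\delta_j]$ for $0\le j<m$, and let $h=\eta$ on $(-\infty,\delta]$. All the windows lie to the left of $2$. If $f$ vanishes on $(-\infty,0]$ and is at most $C$ on $(0,2)$, the integrated standard deviation over $(-\infty,1]$ is at most
$$\frac C{\sqrt n}\sum_{j=0}^m\frac{\delta_j}{\sqrt{\delta_{j+1}}}=C\sqrt{\frac An}\sum_{j=0}^m2^{1-j}\le C\sqrt{\frac An}. \tag{12}$$

For part A, put $b=(\eta/\delta)^21_{(0,\delta]}$ and $g=Gb$. Then $g=Pg+b$ on $U$, and $g=0$ elsewhere. The function
$$w(z)=\left(1-e^{-(z+\eta)/\delta}\right)_+$$
is concave on the window of every point of $U$, and $w-Pw\ge cb$ on $U$ by (5). Hence $g\le Cw$ by (4). In particular, $g\le C$ everywhere and $g\le C\eta/\delta$ on $(0,\eta]$.

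For a bound in the other direction, take
$$v(z)=1-z-(1-2z/\delta)_+^2 .$$
This function is nonpositive off $U$, is affine on the window of every $x\in(\delta,1]$, and has $v''\ge-8/\delta^2$. Therefore $v1_U\le Q(v1_U)+4b$. Iteration gives $v1_U\le4g$, and so $\int g\ge1/32$.

Set $f_0=g/\int g$. The integrated absolute bias is at most $C\eta^2/\delta$ on $U$, at most $C\eta^2/\delta$ on $(-\eta,0]$, and zero further left. Moreover,
$$\eta^2/\delta\le A^{1-3\cdot2^m}=A^{-q_k}.$$
With $A=n^{1/(2q_k+1)}$, both the bias and (12) are at most $C\rho(n,k)$.

For part B, take $A=e$. Define $Q$ using the infinite partition of $U$, with bandwidth $\delta_{j+1}/2$ on $(\delta_{j+1},\delta_j]$ for every $j\ge0$. The functions $Q^i1_U$ decrease to a limit $g\le1$ with $Qg=g$. All windows lie in $(0,\infty)$, so $v(z)=(1-z)1_U(z)$ satisfies $Qv\ge v$. Hence $g\ge v$, and $f_*=g/\int g\le2$.

Now use the finite bandwidth function with $m=\lfloor\log_2\log n\rfloor$. The bias vanishes on $(\delta,1]$, and its absolute integral over $(-\infty,\delta]$ is at most $C\delta\le C/\sqrt n$. Together with (12), this proves part B. □

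Take $f=f_0$ and add the empty piece $(1,\infty)$. This gives the upper bound in Theorem 2.

## 5. Bad densities beyond the threshold.

We now use spare pieces to store unknown parameters. Since $K$ is Lipschitz and positive near zero, we can fix $a>3$ so large that, for $|z|\le3$ and $a\le s\le s'\le a+1$,
$$c\le K_s(z)\le\tfrac12,\qquad c(s'-s)\le K_s(z)-K_{s'}(z)\le C(s'-s). \tag{13}$$
Let $J=[2,3]$. For measurable $\tau:J\to[a,a+1]$, define $Q_\tau w(x)=1_J(x)(K_{\tau(x)}*w)(x)$. This operator has norm at most $1/2$ on each $L_p(J)$. Hence
$$g_\tau=Q_\tau(f_*+g_\tau)$$
has a unique bounded solution, and $c\le g_\tau\le1$ on $J$. Put
$$Z_\tau=1+\int g_\tau\in[1,2],\qquad f_\tau=(f_*+g_\tau)/Z_\tau .$$
Write $\chi^2(f,g)=\int(f-g)^2/g$. This is an upper bound for the Kullback-Leibler divergence.

LEMMA 6. *For all such $\tau,\tau'$,*
$$\|f_\tau-f_{\tau'}\|\ge c\int_J|\tau-\tau'|,\qquad\chi^2(f_\tau,f_{\tau'})\le C\int_J(\tau-\tau')^2 .$$
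*If $n\ge3$, $\tau'$ has $\ell$ pieces, and $k\ge\lfloor\log_2\log n\rfloor+\ell+3$, then*
$$R_{n,k}(f_\tau)\le C/\sqrt n+C\sup_J|\tau-\tau'| .$$

PROOF. The difference $\Delta=g_\tau-g_{\tau'}$ satisfies
$$\Delta-Q_\tau\Delta=(Q_\tau-Q_{\tau'})(f_*+g_{\tau'}).$$
By (13), the absolute value of the right side lies between $c|\tau-\tau'|$ and $C|\tau-\tau'|$. Thus $\Delta$ and $\tau-\tau'$ have comparable norms in $L_1(J)$ and in $L_2(J)$. Next,
$$f_\tau-f_{\tau'}=\frac\Delta{Z_\tau}+\left(\frac1{Z_\tau}-\frac1{Z_{\tau'}}\right)(f_*+g_{\tau'}).$$
Integration over $(0,1]$ shows that $|1/Z_\tau-1/Z_{\tau'}|\le\|f_\tau-f_{\tau'}\|$. It follows that $\|\Delta\|\le6\|f_\tau-f_{\tau'}\|$, which is the first claim. The second follows from the same identity, because $f_{\tau'}\ge c$ on $J$ and $|Z_\tau-Z_{\tau'}|\le\|\Delta\|$.

For the last claim, use Lemma 5B on $(-\infty,1]$, the empty pieces $(1,2)$ and $(3,\infty)$, and $h=\tau'$ on $J$. On $J$, the variance is at most $C/n$, and the bias is $(Q_{\tau'}-Q_\tau)f_\tau$. Apply (13). □

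PROOF OF THE LOWER BOUND IN THEOREM 1B. Let $\ell=k-\lfloor\log_2\log n\rfloor-3$, so that $(k-\log_2\log n)/4\le\ell\le n$. Divide $J$ into equal intervals $J_1,\ldots,J_\ell$. For $b\in\{0,1\}^\ell$, let $f_b$ be the density corresponding to
$$\tau=a+\epsilon\sum_ib_i1_{J_i},\qquad\epsilon=c_0\sqrt{\ell/n}.$$
By Lemma 6, $R_{n,k}(f_b)\le C/\sqrt n$ for all $b$.

We apply the argument of Assouad (1983). Given an estimate $f_n$, let $f_{\hat b}$ be a nearest member of the family. With $d$ denoting Hamming distance, Lemma 6 gives
$$\|f_n-f_b\|\ge c\,\epsilon\,d(\hat b,b)/\ell. \tag{14}$$
If $c_0$ is small, then $\chi^2(f_b,f_{b'})\le1/(2n)$ whenever $d(b,b')=1$. By Pinsker's inequality, the two sample distributions are then within $1/2$ in total variation. For uniformly distributed $b$, each bit is therefore misidentified with probability at least $1/4$. Hence $\mathbf E\|f_n-f_b\|\ge c\sqrt{\ell/n}$ for some $b$. □

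This completes the proof of Theorem 1. As in Birgé (1986) and Devroye and Lugosi (2000), one can also find a bad density that does not change with $n$.

THEOREM 4. *Suppose that $\limsup_{n\to\infty}(k_n-\log_2\log n)=\infty$. For every sequence of density estimates $f_n$, there is a bounded density $f$ on $[0,3]$ such that*
$$\limsup_{n\to\infty}\frac{\mathbf E\|f_n-f\|}{R_{n,k_n}(f)}=\infty .$$

PROOF. Choose $n_j$ with $k_{n_j}\ge\log_2\log n_j+2^j+3$, and put $\epsilon_j=c_0\sqrt{2^j/n_j}$. Let the $n_j$ increase so fast that $\sum_j\epsilon_j\le1$ and $\sum_{i>j}\epsilon_i\le n_j^{-1/2}$ for all $j$. Divide $J$ into $2^j$ equal intervals $J_{j,i}$, take independent fair bits $b_{j,i}$, and set
$$\tau=a+\sum_{j\ge1}\epsilon_j\sum_ib_{j,i}1_{J_{j,i}}.$$
Truncating this sum at level $j$ and using Lemma 6, we get $R_{n_j,k_{n_j}}(f_\tau)\le C/\sqrt{n_j}$ for every choice of the bits.

Let $\xi_j=\min(1,\mathbf E\|f_{n_j}-f_\tau\|/\epsilon_j)$, where the expectation is over the sample only. Conditionally on the bits at all other levels, the preceding proof applies at level $j$. By (14), the mean of $\xi_j$ over the bits is at least $c$. Since $0\le\xi_j\le1$, Fatou's lemma shows that $\limsup_j\xi_j$ has mean at least $c$. For some choice of bits, the ratio in the theorem is thus at least a positive constant times $2^{j/2}$ at infinitely many $n_j$. □

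## 6. The uniform kernel.

In Section 5, each spare piece stored one bit. With the uniform kernel, it can store a multiple of $\log n$ bits. We place a rapidly oscillating function where the density is so low that it is cheap to estimate. One piece copies its integral onto a flat part of the density. Each spare piece then selects, through its bandwidth, one of many translates of that copy.

LEMMA 7. *Let $K$ be uniform on $[-1,1]$ and let $n$ be large enough. Let $k_0\ge2$, $1\le\ell\le n^{1/20}$ and $k=k_0+\ell+7$. For every density estimate $f_n$, there is a density $f$ with*
$$R_{n,k}(f)\le C\rho(n,k_0),\qquad\mathbf E\|f_n-f\|\ge c\sqrt{\frac{\ell\log n}n}.$$

PROOF. Put
$$N=\lceil n^{1/40}\rceil,\qquad\omega=C_0N\ell,\qquad\epsilon=c_1\sqrt{\ell\log n/n},\qquad\gamma=1/100,$$
where $C_0$ is large and $c_1$ is small. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[1,3]$ and zero outside $[1/2,7/2]$. Define
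$$\phi(z)=\epsilon\,\zeta(z)\cos(\omega z^2).$$
Then $|\phi^{(j)}|\le C\epsilon\omega^j$ for $j\le3$. Let $M=C_3\epsilon\omega^2$, with $C_3$ so large that $16|\phi''|\le M$. Our choices ensure that
$$M^2\omega\le C\ell^6N^5\frac{\log n}n=o(n^{-1/2}). \tag{15}$$
In particular, $M$, $\phi$ and $\phi'$ tend to zero uniformly.

Divide $[-1,0)$ into $\ell$ equal cells. Let $s(x)$ be constant on each cell, with values in $\{2+j/N:0\le j<N\}$. Put
$$\theta=\int_{-1}^0\frac{\phi(x+s(x))}{2s(x)}\,dx .$$
On $[-8,\infty)$, define a function $f_s$ and a bandwidth function $h$ as follows.

| Interval | $f_s(x)$ | $h(x)$ |
|---|---|---|
| $[-8,-4)$ | $M$ | $1/(2f_s(x))$ |
| $[-4,-2)$ | $\gamma$ | $1/(2f_s(x))$ |
| $[-2,-1)$ | $\gamma-\theta$ | $1/(2f_s(x))$ |
| $[-1,0)$ | $\gamma+\phi(x+s(x))/(2s(x))$ | $s(x)$ |
| $[0,4)$ | $\gamma+\phi'(x)$ | $8$ |
| $[4,8)$ | $2\gamma-M$ | $1/(2f_s(x))$ |
| $[8,17/2)$ | $M$ | $1/(2f_s(x))$ |
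| $[17/2,\infty)$ | $(M+16\phi''(x-8))1_{\{x\le12\}}$ | $M$ |

This part is nonnegative, has mass $16\gamma+4M$, and uses $\ell+7$ pieces. For $x<-8$, put
$$f_s(x)=(1-16\gamma-4M)f_0(x+10),$$
where $f_0$ is given by Lemma 5A for $k_0$. Then $f_s$ is a density on $[-10,12]$. Counting the empty piece $(-9,-8)$, the half-line $(-\infty,-8)$ uses $k_0$ pieces and contributes at most $C\rho(n,k_0)$ to the error.

Where $h=1/(2f_s)$, we have $h\ge25$. The window then contains the whole sample, and the estimate equals $f_s$ exactly.

For $x\in[-1,0)$, the window starts in $[-4,-2]$ and ends in $[1,3]$. Its mass is
$$2s(x)\gamma+\phi(x+s(x))=2s(x)f_s(x).$$
For $x\in[0,4)$, the mass of the window is
$$M(4-x)+8\gamma+4(2\gamma-M)+Mx+16\phi'(x)=16f_s(x).$$
Thus the estimate is unbiased on $[-1,4)$, and its variance there is at most $C/n$.

The windows of the last piece lie in $[8,\infty)$. There $f_s\le2M$, and the total variation of $f_s$ is at most $CM\omega$. The integrated standard deviation on this piece is at most $C/\sqrt n$, and the integrated absolute bias is at most $CM^2\omega$. By (15), $R_{n,k}(f_s)\le C\rho(n,k_0)$ for every $s$.

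It remains to show that the family is hard to estimate. For an admissible value $t$ of $s$, put $u_t(x)=\cos(\omega(x+t)^2)/(2t)$. Let $t\ne t'$. On $[-1,0]$, the phases
$$2\omega(x+t)^2,\qquad 2\omega(x+t')^2,\qquad\omega\left((x+t)^2\pm(x+t')^2\right)$$
have monotone derivatives of absolute value at least $2\omega/N$. Integration by parts bounds the integral of each of their cosines over a cell $I$ by $CN/\omega$. Hence, if $C_0$ is large,
$$\int_I(u_t-u_{t'})^2\ge\frac1{36\ell}-\frac{CN}\omega\ge\frac1{72\ell}.$$
Since $|u_t-u_{t'}|\le1/2$, we get $\int_I|u_t-u_{t'}|\ge1/(36\ell)$.

Choose a maximal set of functions $s$, any two of which differ on at least $\ell/2$ cells. It has at least $N^\ell/(2^\ell N^{\ell/2})=(N/4)^{\ell/2}$ members. The corresponding densities are at L1 distance at least $\epsilon/72$ from each other. They differ only on $[-2,0)$, where they are at least $\gamma/2$ and differ by at most $\epsilon$. Thus $\chi^2(f_s,f_{s'})\le C\epsilon^2$. Fano's inequality (see Tsybakov, 2009, Chapter 2) gives
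$$\max_s\mathbf E\|f_n-f_s\|\ge\frac\epsilon{144}\left(1-\frac{Cn\epsilon^2+\log2}{(\ell/2)\log(N/4)}\right)\ge\frac\epsilon{288}$$
when $c_1$ is small and $n$ is large. □

PROOF OF THEOREM 3. Note that $2q_{k_0}+1\ge2^{k_0}$. For part A, take $\ell=1$ and $k_0=k-8\ge\kappa_n+1$. Then
$$n\rho(n,k_0)^2=n^{1/(2q_{k_0}+1)}\le(\log n)^{1/2},$$
and Lemma 7 gives $\Pi(n,k)\ge c(\log n)^{1/4}$.

For part B, take $k_0=\lceil\log_2\log n\rceil$ and $\ell=k-k_0-7$. Then $\rho(n,k_0)\le\sqrt{e/n}$, and $\ell\ge k/4$ for large $n$. Apply Lemma 7. The matching upper bound is in Theorem 1B. □

## 7. Remarks.

For kernels other than the uniform one, Theorem 1 leaves a transition window of $\log_2\log\log n+5$ pieces. It also leaves a factor $\sqrt{\log n}$ between the bounds when $k\ge2\log_2\log n$. We do not know whether the finer behavior depends on the kernel.

The lower bound in Theorem 2 holds for every density and every sample size. The densities that attain it depend on $n$, and we do not claim that one density attains it along the whole sequence for fixed $k$. Our counterexamples are bounded and compactly supported, but they are not monotone, convex or smooth. Such restrictions may move the threshold.

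Lemma 2 applies to every measurable bandwidth function, and an estimate with a constant bandwidth has error at most two. Together with the proof of Theorem 1B for $k=n$, this shows that the price of competing with unrestricted bandwidth functions, over all densities, is of order exactly $\sqrt n$.
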